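\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\newtheorem{mydef}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gen}{\epsilon_{\mathrm{gen}}}

\title{\textbf{On the Generalization Bound for Transferable Adversarial Examples:\\ A Short Proof and Two Corrections}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A black-box adversary designs perturbations for a substitute neural network and applies them to an unseen target. Wang and Farnia bounded the gap between the training and test transferability of such an attack in terms of the spectral capacities of the two networks. We show that their inequality, as printed, is false: two normalizing factors are missing, and neither can be omitted. We give a short proof of the theorem with these factors restored. The proof regards the attack followed by the target as one feedforward computation and rounds it with a single covering lemma. It needs no analysis of how the attack varies with the weights. It also improves the dependence on the width and the contraction margin, and it yields the printed inequality whenever the two factors are immaterial.
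\end{abstract}

\section{Introduction}
Adversarial examples built for one deep neural network (DNN) often fool another. The adversarial example game \cite{bose} measures this transferability by the loss that an attack forces on the best classifier in a target class. Since the attack is designed from finitely many samples, one needs to know that its training score predicts its test score.

The main theorem of Wang and Farnia \cite[Theorem 1]{wf} addresses this question for the optimal quadratically penalized attack on a smooth substitute DNN. The difficulty is that the attack is defined implicitly, so the input of each layer depends on the weights of all layers. Their argument uses four lemmas on smoothness, attack size and sensitivity to the weights. It then invokes the network covering lemma of \cite{bft}, with separate families of resolutions for the substitute and the target.

In this work, we never perturb a weight matrix. The attack is the limit of a contracting iteration, each step of which is one forward and one backward pass through the substitute. We write these passes and the target using one type of operation, round the output of each operation, and count the possible outcomes. Early iterations have geometrically small influence, so the whole iteration costs one geometric series. The only probabilistic result imported for this proof is the textbook entropy bound for uniform convergence.

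We do not prove the inequality exactly as printed in \cite{wf}, because it fails even for linear networks. The perturbation radius needs a factor $\sqrt n$, and the substitute's capacity needs a factor that converts it to the units of the target's output. With these corrections we retain the generality of the original statement: arbitrary weight classes, an absolute constant, and a bound evaluated at each individual substitute. Our contributions are:
\begin{itemize}
\item Proving the corrected bound by one rounding argument
\item Improving its factors $\tau^{-2}$ and $\log D$ to $\tau^{-3/2}$ and $\sqrt{\log D}$
\item Showing by explicit examples that neither correction can be dropped
\end{itemize}

\section{Related Work}
The closest works are \cite{wf}, which contains the only earlier argument for this theorem that we know, and the spectral bound of Bartlett, Foster and Telgarsky \cite{bft}. From \cite{bft} we take the idea of rounding layer outputs successively by Maurey's method \cite{pisier,zhang}, and the exponent $2/3$ in the division of the error. Wei and Ma \cite{weima} extend such covers to computational graphs containing Jacobians, with a bound that also involves entrywise $\ell_1$ norms. Projections between approximated layers appear in \cite{hsu}. Our approximation of activation functions is the classical one of \cite{kt}. Rescaled activations are also covered in \cite{nn,shamir}.

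The penalized attack and its strong concavity come from \cite{sinha}, and the smoothness constant in Proposition~\ref{prop:fixed} comes from \cite{fzt}. Reference \cite{xiao} handles the dependence of adversarial examples on the weights through uniform covers, for the worst-case loss of a single network. Reference \cite{fung} treats contractive implicit networks, with a bound that grows with the number of parameters. The step that we have not seen elsewhere is the rewriting \eqref{eq:back} of backpropagation. It allows the backward pass to be covered using only the row norms of the original matrices.

\section{Preliminaries: Norms and Uniform Convergence}
We write $|\cdot|$ for the Euclidean norm and $\odot$ for the entrywise product. For matrices, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_{2,1}$ is the sum of the Euclidean norms of the rows. Thus $\|W\|_2\le\|W\|_{2,1}$ and $\|WW'\|_{2,1}\le\|W\|_{2,1}\|W'\|_2$. The letter $C$ and the symbol $\cO$ refer to absolute constants.

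Let $(x_i,y_i)_{i=1}^n$, with $n\ge2$, be independent copies of $(X,Y)$, and let $\mathbf X$ be the matrix with rows $x_i$. For a function $U$ on the sample, $\|U\|_n$ is the root mean square of $|U|$. We use the Rademacher bound \cite[Theorem 26.5]{ssbd} and Dudley's integral \cite[Lemma A.5]{bft} in the following combined form, with the usual measurability conventions. Let $\mathcal G$ be a class of functions into $[-c,c]$ with $\|\cdot\|_n$-covering numbers $\mathcal N(\epsilon)$, and let $\epsilon_0>0$. With probability at least $1-\omega$,
\begin{equation}\label{eq:dudley}
\sup_{g\in\mathcal G}\Bigl|\frac1n\sum_{i=1}^n g(x_i,y_i)-\E g\Bigr|
\le C\biggl(c\sqrt{\frac{\log(2/\omega)}{n}}+\epsilon_0+\int_{\epsilon_0}^\infty\sqrt{\frac{\log\mathcal N(\epsilon)}{n}}\,d\epsilon\biggr).
\end{equation}

\section{A Max-Min Measure of Transferability}
An attack scheme is a map $\delta$ that assigns a perturbation to each labeled point. Against a target class $\{f_\bv:\bv\in\cV\}$, its score is the smallest loss attainable by a target on the perturbed data.
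\begin{mydef}[\cite{wf}]\label{def:gen}
The generalization error of $\delta$ is
\[
\gen(\delta)=\inf_{\bv\in\cV}\frac1n\sum_{i=1}^n\ell\bigl(f_\bv(x_i+\delta(x_i,y_i)),y_i\bigr)
-\inf_{\bv\in\cV}\E\,\ell\bigl(f_\bv(X+\delta(X,Y)),Y\bigr).
\]
\end{mydef}

\section{A Corrected Generalization Error Bound}
We consider the attacks and networks of \cite{wf}. All proofs are in the Appendix.
\begin{mydef}
The $\lambda$-optimal attack $\delta^*_\bw(x,y)$ on a substitute $h_\bw$ is the maximizer over $\delta$ of $\ell(h_\bw(x+\delta),y)-\frac\lambda2|\delta|^2$.
\end{mydef}
\begin{assumption}\label{as:loss}
For every label $y$, the function $\ell(\cdot,y)$ takes values in $[-c,c]$, and both it and its gradient are $1$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:sub}
The substitutes are $h_\bw(x)=W_L\phi_L(\cdots W_1\phi_1(W_0x))$ for $\bw\in\cW$. The matrices are nonzero and have dimensions at most $D$, where $D\ge2$. The activations act entrywise, $\phi_i(0)=0$, and $|\phi_i'|,|\phi_i''|\le\gamma_i$.
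\end{assumption}
\begin{assumption}\label{as:tar}
The targets are $f_\bv(x)=V_K\psi_K(\cdots V_1\psi_1(V_0x))$ for $\bv\in\cV$. The matrices are nonzero and have dimensions at most $D$. Each $\psi_i$ acts entrywise, is $\xi_i$-Lipschitz, and vanishes at $0$.
\end{assumption}
With $\gamma_0=\xi_0=1$, put
\[
L_\bw=\prod_{i=0}^L\gamma_i\|W_i\|_2,\qquad
S_\bw=\sum_{i=0}^L\prod_{j=0}^i\gamma_j\|W_j\|_2,\qquad
T_\bw=\biggl(\sum_{i=0}^L\frac{\|W_i\|_{2,1}^{2/3}}{\|W_i\|_2^{2/3}}\biggr)^{3/2},
\]
and $R_\bw=S_\bw T_\bw$. Define $L_\bv$ and $T_\bv$ in the same way for the target, and set $L_\cV=\sup_\bv L_\bv$ and $R_\cV=\sup_\bv L_\bv T_\bv\ge L_\cV$.

\begin{prop}\label{prop:fixed}
Under Assumptions \ref{as:loss} and \ref{as:sub}, the map $\Phi(z)=x+\lambda^{-1}\nabla_z\ell(h_\bw(z),y)$ is $(L_\bw S_\bw/\lambda)$-Lipschitz and satisfies $|\Phi(z)-x|\le L_\bw/\lambda$. If $L_\bw S_\bw<\lambda$, then $\delta^*_\bw(x,y)$ exists, is unique, and $x+\delta_\bw^*(x,y)$ is the fixed point of $\Phi$.
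\end{prop}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:loss}--\ref{as:tar} hold, and let $\lambda,\tau>0$ satisfy $L_\bw S_\bw\le(1-\tau)\lambda$ for all $\bw\in\cW$. Fix $B\ge0$ and $\omega\in(0,1)$. With probability at least $1-\omega$, if $\|\mathbf X\|_F\le B$, then every $\bw\in\cW$ satisfies
\begin{equation}\label{eq:main}
|\gen(\delta^*_\bw)|\le\cO\Biggl(c\sqrt{\frac{\log(2/\omega)}n}
+\frac{\bigl(B+\sqrt n\,\frac{L_\bw}{\lambda}\bigr)\bigl(R_\cV+\frac{L_\cV}{\lambda}\,\frac{L_\bw R_\bw}{\tau^{3/2}}\bigr)\log n}{n}\sqrt{\log D}\Biggr).
\end{equation}
\end{theorem}

For comparison, the inequality printed in \cite{wf} is
\begin{equation}\label{eq:wf}
\gen(\delta^*_\bw)\le\cO\Biggl(c\sqrt{\frac{\log(1/\omega)}n}
+\frac{\bigl(B+\frac{L_\bw}{\lambda}\bigr)\bigl(R_\cV+\frac{L_\bw R_\bw}{\tau^{2}}\bigr)\log n}{n}\log D\Biggr).
\end{equation}
The two corrections are the factors $\sqrt n$ and $L_\cV/\lambda$. For $\omega\le1/2$, Theorem~\ref{thm:main} gives \eqref{eq:wf} itself whenever
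\begin{equation}\label{eq:regime}
\sqrt n\,L_\bw/\lambda\le B\qquad\text{and}\qquad L_\cV\le\lambda .
\end{equation}
The first condition says that the perturbation radius is at most $B/\sqrt n$, the bound on the typical input norm.

Three notational points enter this comparison. First, the condition on $\lambda$ is printed in \cite{wf} with an inner product running to $L$. We let it run to $i$, as their lemmas do. Second, their statement uses $\|W_i^\top\|_{2,1}$ while their proof uses $\|W_i\|_{2,1}$. We use the row norms of $W_i$, as their proof and \cite{bft} do. Third, their data assumption is $\|\mathbf X\|_2\le B$, which in \cite{bft} denotes the Frobenius norm. An almost sure bound on the spectral norm is also covered. Indeed, all $n$ samples fall near any given support point $x$ with positive probability, so such a bound forces $\sqrt n|x|\le B$ and hence $\|\mathbf X\|_F\le B$.

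\section{Counterexamples}
Neither condition in \eqref{eq:regime} is enough for \eqref{eq:wf} without the other.
\begin{prop}\label{prop:false}
There are two sequences of problems with $k\to\infty$ labels, identity activations, a single target, $L=K=c=1$ and $\tau=1/2$, which satisfy the hypotheses of Theorem~\ref{thm:main} and have the following properties. Here $\omega=1/2$, the constant $c_0>0$ is absolute, and the lower bounds hold with probability tending to $1$.
\begin{enumerate}
\item[(a)] $L_\cV\le\lambda$ and $\sup_\bw\gen(\delta_\bw^*)\ge c_0/\sqrt k$, while the right side of \eqref{eq:wf} is $\cO(\log^2k/k)$.
\item[(b)] $\sqrt nL_\bw/\lambda\le B$ and $\sup_\bw\gen(\delta_\bw^*)\ge c_0$, while the right side of \eqref{eq:wf} is $\cO(\log^2k/\sqrt k)$.
\end{enumerate}
\end{prop}
Both examples refute \eqref{eq:wf} under either reading of each of the three notational points. In (b) the right side of \eqref{eq:main} is $\cO(\log^{3/2}k)$, so there the corrected bound is sharp up to logarithms. Example (b) also shows that \eqref{eq:main} would be false with column norms in place of row norms.

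Both omissions can be located in the argument of \cite{wf}. The bound $L_\bw/\lambda$ on one perturbation is applied there to the matrix of all $n$ perturbations. The ratio of the target's Lipschitz constant to $\lambda$ occurs in the covering resolutions but is absent from the final estimate.

\section{Conclusion}
The generalization bound for $\lambda$-optimal attacks follows from rounding the computation that produces the attack. Once two factors are restored, the qualitative conclusion of \cite{wf} stands: spectral control of the substitute limits the gap between training and test transferability. We do not know whether the exponent $3/2$ of $1/\tau$ is optimal.

\begin{appendices}
\section{Proofs}
\subsection{Proof of Proposition \ref{prop:fixed}}
Put $a=L_\bw/\lambda$ and $\theta=aS_\bw$. We normalize the substitute by setting
\[
\bar W_i=\frac{W_i}{\|W_i\|_2},\qquad
\pi_i=\frac1{L_\bw}\prod_{j<i}\gamma_j\|W_j\|_2,\qquad
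\bar\phi_i(t)=\frac{\phi_i(\pi_it)}{\gamma_i\pi_i},\qquad \bar\phi_{L+1}(t)=t.
\]
Then $h_\bw(z)=u_{L+1}$ is computed by the $1$-Lipschitz steps
\begin{equation}\label{eq:forward}
u_0=L_\bw z,\qquad u_i=\bar\phi_i(\bar W_{i-1}u_{i-1})\quad(1\le i\le L+1).
\end{equation}
By the chain rule, $\Phi(z)=x+aq_0$, where
\begin{equation}\label{eq:chain}
p=\nabla\ell(u_{L+1},y),\quad
d_i=\frac{\phi_i'(\pi_i\bar W_{i-1}u_{i-1})}{\gamma_i},\quad
q_L=\bar W_L^\top p,\quad
q_{i-1}=\bar W_{i-1}^\top(d_i\odot q_i).
\end{equation}
For arbitrary vectors $u_0,\dots,u_{L+1}$, every factor in \eqref{eq:chain} has norm at most $1$, so $|q_i|\le1$. Changing one factor at a time gives
\begin{equation}\label{eq:lip}
|q_0-q_0'|\le\sum_{i=1}^L\pi_i|u_{i-1}-u_{i-1}'|+|u_{L+1}-u_{L+1}'|,
\qquad\text{where}\quad\sum_{i=1}^L\pi_i+1=\frac{S_\bw}{L_\bw}.
\end{equation}
Each $u_i$ in \eqref{eq:forward} is $L_\bw$-Lipschitz in $z$, so $\Phi$ is $\theta$-Lipschitz. The gradient of the attack objective at $z=x+\delta$ is $\lambda(\Phi(z)-z)$. If $\theta<1$, the objective is therefore strongly concave and is maximized at the fixed point $z^*$ of $\Phi$. \qed

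\subsection{Proof of Theorem \ref{thm:main}}
Pad all weight matrices with zeros to size $D\times D$. Until the final step, fix a sample with $\|\mathbf X\|_F\le B$. A \emph{signal} is a vector-valued function $U$ on the sample, with coordinates $U_j$. Operations on signals are pointwise. Put $\beta=B/\sqrt n$ and $\rho=\beta+3a$, so that $\|x\|_n\le\beta$ and $\|z^*\|_n\le\rho$.

Let $U,U'$ be signals with at most $3D$ coordinates each, with $|U'|\le3$ pointwise. A \emph{gate} with inputs $U,U'$ is an $\R^D$-valued expression
\[
\psi(WU)\odot NU',
\]
where $\psi:\R\to\R$ is $1$-Lipschitz, $\psi(0)=0$, and the rows of $N$ have norm at most $2$. Its \emph{mass} is $\|W\|_{2,1}\|U\|_n$. An ordinary layer is the case where $U'=1$ and $N$ is a column of ones.

\begin{lemma}\label{lem:gate}
Given $U,U'$, a number $\mu>0$ and an integer $m\ge1$, there is a list of at most $\exp(C(m^2\log D+m\log n))$ signals such that every gate with these inputs and mass at most $\mu$ is within $36\mu/m$ of a member, in the norm $\|\cdot\|_n$.
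\end{lemma}
\begin{proof}
We recall Maurey's argument. If $\sum_i|\alpha_i|\|G_i\|_n\le\mu$, then $\sum_i\alpha_iG_i$ is the mean of a random element of $\{0\}\cup\{\pm\mu G_i/\|G_i\|_n:G_i\ne0\}$. An average of $m^2$ independent copies has mean squared error at most $\mu^2/m^2$. Hence some average of $m^2$ elements of this set is within $\mu/m$.

Apply this to $WU=\sum_{k,j}W_{kj}U_je_k$, for which $\sum_{k,j}|W_{kj}|\|U_j\|_n\le\mu$ by Cauchy--Schwarz. We obtain one of at most $(6D^2+1)^{m^2}$ signals $F$, with $\|F-WU\|_n\le\mu/m$ and $\sum_k\|F_k\|_n\le\mu$.

The entries of $F$ lie in $[-\mu\sqrt n,\mu\sqrt n]$. The knots $\pm\mu D^{-1/2}((1+1/m)^j-1)$, $j\ge0$, cut this interval into $\cO(m\log(nD))$ cells. Build $\tilde\psi$ outward from $\tilde\psi(0)=0$, using on each cell the slope $\pm1$ that heads toward $\psi$. On a cell, the error is at most the larger of its initial value and twice the cell's length. The knot spacings increase outward, so $|\tilde\psi(t)-\psi(t)|\le2(|t|+\mu/\sqrt D)/m$. Thus $E=\tilde\psi(F)$, for which there are $2^{\cO(m\log(nD))}$ choices given $F$, satisfies
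\[
\|E-\psi(WU)\|_n\le5\mu/m,\qquad\sum_k\|E_k\|_n\le\mu.
\]
Finally, apply Maurey's argument to $E\odot NU'=\sum_{k,j}N_{kj}E_kU'_je_k$. Here Cauchy--Schwarz gives $\sum_{k,j}|N_{kj}|\|E_kU'_j\|_n\le6\sum_k\|E_k\|_n\le6\mu$. This costs another $(6D^2+1)^{m^2}$ choices. The entries of $NU'$ lie in $[-6,6]$, so the total error is at most $30\mu/m+6\mu/m$.
\end{proof}

We next express $\Phi$ through gates. The transposes in \eqref{eq:chain} may have large $(2,1)$-norms, so we change coordinates. By polar decomposition, choose an orthogonal $O_i$ such that $A_i=\bar W_iO_i$ is symmetric. Then $\bar W_i^\top=O_iA_i$, and $A_i$ has the same row norms as $\bar W_i$. Put
\[
\kappa_i=\phi_i'(0)/\gamma_i,\qquad\chi_i=\phi_i'/\gamma_i-\kappa_i,\qquad
J_L=\bar W_L^\top,\qquad J_{i-1}=\kappa_i\bar W_{i-1}^\top J_i.
\]
The function $\chi_i$ is $1$-Lipschitz and vanishes at $0$, and $\|J_i\|_2\le1$. The substitution $q_i=J_ip+O_ir_i$ turns \eqref{eq:chain} into
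\begin{equation}\label{eq:back}
r_L=0,\qquad
b_i=\chi_i(\pi_i\bar W_{i-1}u_{i-1})\odot(J_ip+O_ir_i),\qquad
r_{i-1}=A_{i-1}(\kappa_iO_ir_i+b_i).
\end{equation}
Here $b_i$ is a gate with inputs $u_{i-1}$ and $(p,r_i)$, and $r_{i-1}$ is a linear gate with input $(r_i,b_i)$.

A \emph{state} is a pair of signals $(p,r)$ with $|p|\le1$ and $|r|\le2$ pointwise. It \emph{represents} the signal
\[
z=x+a(J_0p+O_0r)=[\,\beta I,\ aJ_0,\ aO_0\,]\,Z,\qquad Z=(x/\beta,\,p,\,r),
\]
where $x/\beta=0$ if $\beta=0$. We have $\|z\|_n\le\rho$ and $\|Z\|_n\le3$, and the bracketed matrix has spectral norm at most $\rho$. Any gate that reads $u_0$ takes $Z$ as its input and absorbs the linear map $Z\mapsto u_0$ into its own matrix.

From a state we run two kinds of \emph{pass}. Each gate $g$ has a size $t_g\ge1$ and a scale $s_g$.
\begin{itemize}
\item A \emph{substitute pass} evaluates \eqref{eq:forward} at scale $L_\bw\rho$, computes the new $p$, evaluates \eqref{eq:back} at scale $S_\bw\rho$, and returns $(p,r_0)$. The gates $u_i,b_i,r_{i-1}$ have size $\|\bar W_{i-1}\|_{2,1}$.
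\item A \emph{target pass} evaluates the analogue of \eqref{eq:forward} for $f_\bv$ at scale $L_\bv\rho$, with sizes $\|V_i\|_{2,1}/\|V_i\|_2$.
\end{itemize}
As soon as a gate $g$ is evaluated, its output is \emph{rounded}, that is, replaced by a signal within $\eta_gs_g$ of it. Each rounded $r_i$ is then projected pointwise onto the ball of radius $2$. The point of this construction is that \emph{the inputs of every gate are determined by the sample, the incoming state and the earlier rounded outputs, without knowledge of $\bv$ or $\bw$.}

\begin{lemma}\label{lem:pass}
Suppose that a pass starts from a state representing $z$, and that $\eta=\sum_g\eta_g\le1$. Then each gate has mass at most $11t_gs_g$. A target pass returns a signal within $L_\bv\rho\eta$ of $f_\bv(z)$. A substitute pass returns a state representing a signal within $\theta\rho\eta$ of $\Phi(z)$.
\end{lemma}
\begin{proof}
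The forward steps are $1$-Lipschitz and fix $0$, so their errors add and their rounded outputs have norm at most $2s_g$. This proves the claim about the target pass. Since $\pi_iL_\bw\le S_\bw$, it also bounds the masses of the forward gates and of the $b_i$ by $3t_gs_g$.

In a substitute pass, split $\eta=\eta'+\eta''$ into its forward and backward parts. Define $p,d_i,q_i$ by \eqref{eq:chain} from the rounded $u_i$. By \eqref{eq:lip},
\[
\|x+aq_0-\Phi(z)\|_n\le aS_\bw\rho\eta'=\theta\rho\eta'.
\]
Let $r_i^*=O_i^\top(q_i-J_ip)$, so that $|r_i^*|\le2$. Without rounding, one step of \eqref{eq:back} is the map
\[
r\longmapsto A_{i-1}\bigl(d_i\odot O_ir+(d_i-\kappa_i)\odot J_ip\bigr).
\]
It is $1$-Lipschitz, sends $r_i^*$ to $r_{i-1}^*$, and sends $0$ to a signal of norm at most $2\pi_iL_\bw\rho$. The projection is $1$-Lipschitz and fixes both $r_{i-1}^*$ and $0$. Rounding errors therefore add again, and
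\[
\|r_0-r_0^*\|_n\le S_\bw\rho\eta'',\qquad\|r_i\|_n\le3S_\bw\rho.
\]
The first bound contributes the remaining error $\theta\rho\eta''$. Since $|J_ip+O_ir_i|\le3$, the rounded $b_i$ has norm at most $7S_\bw\rho$. Hence the gate $r_{i-1}$ has mass at most $\sqrt2\sqrt{3^2+7^2}\,t_gs_g\le11t_gs_g$.
\end{proof}

Write $\Gamma_\bw=(\beta+a)\bigl(R_\cV+\tau^{-3/2}L_\cV L_\bw R_\bw/\lambda\bigr)$, so that the second term of \eqref{eq:main} is $\Gamma_\bw\log n\sqrt{(\log D)/n}$.

\begin{lemma}\label{lem:count}
Let $0<\epsilon\le\Gamma$ and $M=\Gamma/\epsilon$. The signals $f_\bv(x+\delta_\bw^*)$ with $\bv\in\cV$ and $\Gamma_\bw\le\Gamma$ have a $2\epsilon$-cover of size at most $\exp(C(M^2\log D+M^{4/3}\log n))$.
\end{lemma}
\begin{proof}
Fix $\bv$ and $\bw$. If $L_\bv\rho\le\epsilon$, use the zero signal. Otherwise start from the state $(\nabla\ell(0,y),0)$, which represents $\Phi(0)$. Let $k\ge0$ be least with $L_\bv\min(\theta^{k+1}\rho,2a)\le\epsilon$, and run $k$ substitute passes followed by a target pass. By Proposition~\ref{prop:fixed}, the unrounded result $f_\bv(\Phi^{k+1}(0))$ is within $\epsilon$ of $f_\bv(z^*)$.

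Number the passes $j=0,\dots,k$ from last to first. By the choice of $k$, we have $L_\bv\rho\theta^j>\epsilon$ for each of them. For a gate $g$ of pass $j$, set
\[
\alpha_g=\Bigl(\frac{t_gL_\bv\rho\theta^j}{\epsilon}\Bigr)^{2/3}\ge1,\qquad
\Lambda=\sum_g\alpha_g,\qquad
\eta_g=\frac{t_g}{\Lambda\sqrt{\alpha_g}},
\]
where the sum runs over all passes. Then $L_\bv\rho\theta^j\eta_g=\epsilon\alpha_g/\Lambda$, and in particular $\sum_g\eta_g\le1$. By Lemma~\ref{lem:pass} and the Lipschitz constants of $\Phi$ and $f_\bv$, rounding moves the result by at most $\sum_gL_\bv\rho\theta^j\eta_g=\epsilon$. To achieve these accuracies, we round with the lists of Lemma~\ref{lem:gate}, taking $\mu_g$ to be the integer power of $2$ in $[11t_gs_g,22t_gs_g)$ and $m_g=\lceil800\Lambda\sqrt{\alpha_g}\,\rceil$.

It remains to count the outcomes as $\bv$ and $\bw$ vary. Since $\theta T_\bw=L_\bw R_\bw/\lambda$ and $1-\theta^{2/3}\ge2\tau/3$, a geometric series gives
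\[
\Lambda\le\Bigl(\frac\rho\epsilon\Bigr)^{2/3}\Bigl(R_\cV^{2/3}+\frac{3(L_\cV\theta T_\bw)^{2/3}}{1-\theta^{2/3}}\Bigr)\le CM^{2/3}.
\]
There are at most $\Lambda$ gates, and
\[
\sum_gm_g^2\le C\Lambda^3\le CM^2,\qquad\sum_gm_g\le C\Lambda^2\le CM^{4/3}.
\]
For each gate, record $m_g$, $\mu_g$ and the position of the rounded output in its list. The length of the record determines $k$. Its entries then determine each list and each rounded output in turn. So it suffices to count records.

There are at most $2^{CM^{4/3}}$ sequences $(m_g)$ of positive integers with sum at most $CM^{4/3}$. For each, Lemma~\ref{lem:gate} allows at most $\exp(C(M^2\log D+M^{4/3}\log n))$ sequences of positions. Finally, $t_g$ and $L_\bv\rho/\epsilon$ lie in $[1,CM]$, and if $k\ge1$ so do $1/\theta$ and $2L_\cV a/\epsilon$. The three scales equal $L_\bv\rho$, $\lambda a(\beta+3a)$ and $\theta(\beta/a+3)$. Hence each $\mu_g$ lies in one of three intervals that do not depend on $\bv,\bw$ and have endpoint ratio at most $CM^3$. This leaves at most $(C\log2M)^{CM^{2/3}}\le e^{CM^2}$ sequences $(\mu_g)$.
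\end{proof}

To prove Theorem~\ref{thm:main}, let $\nu=\log n\sqrt{\log D}$. For each $j\ge1$, take $\Gamma=2^jc/\nu$ and consider the losses $\ell(f_\bv(x+\delta^*_\bw),y)$ with $\bv\in\cV$ and $\Gamma_\bw\le\Gamma$. This class does not depend on the sample. Apply \eqref{eq:dudley} to it with $\epsilon_0=\Gamma/\sqrt n$ and failure probability $2^{-j}\omega$.

Suppose that $\|\mathbf X\|_F\le B$. Because $\ell$ is $1$-Lipschitz, Lemma~\ref{lem:count} bounds the covering numbers of this class. Also $\mathcal N(\epsilon)=1$ for $\epsilon\ge\Gamma$, since $\|f_\bv(z^*)\|_n\le\Gamma$. Therefore
\[
\int_{\epsilon_0}^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon
\le C\int_{\Gamma/\sqrt n}^{\Gamma}\Bigl(\frac\Gamma\epsilon\sqrt{\log D}+\Bigl(\frac\Gamma\epsilon\Bigr)^{2/3}\sqrt{\log n}\Bigr)d\epsilon
\le C\Gamma\nu=C2^jc.
\]
Outside an event of probability $\omega$, the deviation over the $j$th class is thus at most $Cc(\sqrt{\log(2/\omega)}+2^j)/\sqrt n$ for every $j$. Given $\bw$, choose the least $j$ with $\nu\Gamma_\bw\le2^jc$, so that $2^jc\le2\max(c,\nu\Gamma_\bw)$. The two infima in Definition~\ref{def:gen} differ by at most the supremum of the deviations over $\bv$. This proves \eqref{eq:main}. \qed

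\subsection{Proof of Proposition \ref{prop:false}}
Let $Y$ be uniform on $\{1,\dots,k\}$, with $n\ge k\ge2$. Let $n_y$ count the samples with label $y$, and put $\Delta=\sum_y|n_y/n-1/k|$. Each $n_y$ has variance $v\ge n/(2k)$ and fourth central moment at most $3v^2+v\le5v^2$. H\"older's inequality gives $\E|n_y-n/k|\ge\sqrt{v/5}$, so $\E\Delta\ge\sqrt{k/(10n)}$. The Efron--Stein inequality gives $\operatorname{Var}\Delta\le2/n$. By Chebyshev's inequality, $\Delta\ge\sqrt{k/(40n)}$ with probability at least $1-80/k$.

In both examples the substitutes are indexed by $\sigma\in\{\pm1\}^k$, and the target's loss under the attack will be $c_1\sigma_y$ for an absolute $c_1>0$. Then $\sup_\sigma\gen=c_1\Delta$, which gives both lower bounds.

\emph{(a)} Take $n=k^2$, $D=k$, $X=0$, $B=0$, $\lambda=4$ and $\ell(u,y)=\sin u_y$. Let $W_0=\operatorname{diag}(\sigma)$ and $W_1=V_0=V_1=I_k$. Then $L_\bw=L_\cV=1$, $S_\bw=2$, and $R_\bw,R_\cV=\cO(k)$. By Proposition~\ref{prop:fixed}, the attack is $t\sigma_ye_y$, where $4t=\cos t$. The target's loss is $\sigma_y\sin t$.

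\emph{(b)} By comparing volumes, the unit ball of $\R^k$ contains $2^k$ points at mutual distances at least $1/2$. Lift them to unit vectors $u_\sigma\in\R^{k+1}$, and rotate so that $u_{(1,\dots,1)}=e_1$. Fix a smooth $\zeta$ that equals $1$ on $[0,1/8]$ and $0$ on $[1/5,\infty)$, and define
\[
\ell(u,y)=\eta\sum_\sigma\sigma_y\,\langle u-u_\sigma,u_\sigma\rangle\,\zeta(|u-u_\sigma|).
\]
The summands have disjoint supports, and their gradients and Hessians are bounded independently of $k$. So Assumption~\ref{as:loss} holds for a small absolute $\eta\in(0,1/2)$.

Take $n=k$, $D=k+1$, the scalar input $X=\sqrt k$, $B=k$ and $\lambda=4/k$. Let $W_0=V_0=1/\sqrt k$, $W_1=u_\sigma$ and $V_1=e_1$. Then $L_\bw S_\bw=\lambda/2$, $\sqrt nL_\bw/\lambda=B/4$ and $T_\bw=\cO(\sqrt k)$. Both $R_\cV$ and $L_\bw R_\bw$ are $\cO(1/\sqrt k)$, while $L_\cV/\lambda=\sqrt k/4$. Since $\ell((1+t)u_\sigma,y)=\eta\sigma_yt$ for $|t|\le1/8$, the attack is $\sqrt k\,\eta\sigma_y/4$, and the target's loss is $\eta^2\sigma_y/4$.

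Substituting these parameters into \eqref{eq:wf} gives the stated upper estimates. With column norms, example (b) would have $T_\bw=2^{3/2}$, and even the right side of \eqref{eq:main} would tend to $0$. \qed
\end{appendices}
\end{document}
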